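# The Oracle Complexity of Debiasing with Outcomes Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented minimax linear estimation attains the root-$n$ rate without a model for the Riesz representer when the regression function lies in a convex Donsker class. Convexity is statistically harmless, since one can pass to the convex hull. We determine what this step costs computationally. We study a mean with bounded outcomes missing at random under strict overlap. The estimator knows a possibly nonconvex regression class only through an oracle that exactly maximizes any objective over it. Suppose that the class contains the regression function and has at most $\exp(nr^2)$ members, that the inverse propensity score is known to within $\epsilon$ in $L_2$, and that the oracle returns $T$ functions in total. Then the minimax error, in the worst case over such classes, is of order $n^{-1/2}+r\min(r,\epsilon)+r\epsilon/\sqrt T$. For classes with sup-norm entropy $O(t^{-\alpha})$, $0<\alpha<2$, a single estimator can be efficient for every class, with no propensity model, if and only if $T$ is at least of order $n^{\alpha/(2+\alpha)}$.

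## 1 Introduction

Consider $n$ independent units from a distribution $P$. Each has a covariate $X_i$, an indicator $W_i\in\{0,1\}$, and an outcome $Y_i$ that is recorded only when $W_i=1$. Our target is
$$
\psi=\mathbb E\,m(X),\qquad m(x)=\mathbb E[Y\mid X=x,W=1].
$$
Its Riesz representer is $w/e(x)$, where $e(x)=P(W=1\mid X=x)$.

If we estimate $m$ with error $r$ and $1/e$ with error $\epsilon$, a doubly robust estimator has bias of order at most $r\epsilon$. Hirshberg and Wager (2021) showed that we can do much better. When $m$ lies in an absolutely convex Donsker class $\mathcal F$, their augmented minimax linear (AML) estimator has negligible bias however irregular $e$ may be. The convex hull of a Donsker class is Donsker, so their result also covers nonconvex regression classes $\mathcal G$.

The two estimators use the class very differently. The doubly robust estimator fits one regression over $\mathcal G$. The AML estimator finds weights that balance all of $\mathcal G$ at once. We ask whether its guarantee can be obtained from a few fits, and show that it cannot. In the worst case, $T$ fits reduce the doubly robust bias by a factor of at most order $\sqrt T$, whatever losses they use and however their results are combined.

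### 1.1 Accessing a Class by Optimization

We let an estimator *call* an oracle, which returns a member of $\mathcal G$ maximizing an objective of the estimator's choice. A call may also optimize jointly over several members. The estimator's *budget* is the total number of functions returned. We write $P_n$ for a sample average.

**Example 1 (Doubly robust estimation).** Fitting $m$ over $\mathcal G$ with any loss and penalty is one call. With $K$-fold cross-fitting (Chernozhukov et al., 2018), the budget is $K$.

**Example 2 (AML for a convex class).** Let $\mathcal G$ be absolutely convex. By the duality in Hirshberg and Wager (2021), the minimax weights with tuning parameter $\sigma$ are a multiple of $W_i\hat g(X_i)$, where $\hat g$ maximizes $(P_ng)^2/(P_nWg^2+\sigma^2/n)$. Together with the regression, this uses a budget of two.

**Example 3 (AML for a convex hull).** Let $\mathcal F$ be the absolutely convex hull of $\mathcal G$. One call evaluates the imbalance $\sup_{f\in\mathcal F}P_n(1-\gamma)f$ of given weights $\gamma$ and finds a function attaining it. Subgradient and constraint generation methods for the minimax weights make one such call per iteration.

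**Example 4 (Differences and ensembles).** Optimizing over $\mathcal G-\mathcal G$ costs two. Finding the best linear combination of $p$ members costs $p$.

### 1.2 Definitions

A *class* is a nonempty set of measurable functions $[0,1]\to[-1,1]$ that is compact in the sup norm. We write $N(\mathcal G,t)$ for its sup-norm covering number at radius $t$.

A call of *size* $p$ submits a sup-norm continuous real function $\Lambda$ of $p$ functions. The oracle returns, in full, a tuple that maximizes $\Lambda$ over $\mathcal G^p$, breaking ties by a fixed rule.

An *estimator with budget* $T$ is a measurable rule that takes the data, a random seed and the answers received so far, and either makes another call or stops with an estimate. The sizes of its calls sum to at most $T$. It has no other access to $\mathcal G$, and its other computations are unrestricted.

We write $a\wedge b$ for the minimum, $a\lesssim b$ when $a\le Cb$ for a universal constant $C$, and $a\asymp b$ when also $b\lesssim a$.

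### 1.3 Setting

An *instance* consists of a class $\mathcal G$, an oracle for it, and a distribution $P$ with $X\in[0,1]$, $|Y|\le1$ and $e\ge1/4$. We assume nothing else about $e$ or the law of $X$. Let $\mathcal I_\alpha$ be the set of instances with $m\in\mathcal G$ and $\log N(\mathcal G,t)=O(t^{-\alpha})$ as $t\to0$.

**Theorem 1.** *Let $0<\alpha<2$, and let $T_n\ge1$ be a sequence of budgets.*

*(a) If $\liminf_n T_n/n^{\alpha/(2+\alpha)}>0$, there are estimators with budgets $T_n$ such that, at every instance in $\mathcal I_\alpha$,*
$$
\hat\psi=P_n\Big[m(X)+\frac{W}{e(X)}\{Y-m(X)\}\Big]+o_P(n^{-1/2}).\tag{1}
$$

*(b) If $\liminf_n T_n/n^{\alpha/(2+\alpha)}=0$, then for every sequence of estimators with budgets $T_n$ there is an instance in $\mathcal I_\alpha$, not depending on $n$, at which $\sqrt n(\hat\psi-\psi)$ is not bounded in probability.*

Expansion (1) is what we mean by efficiency: its influence function is the efficient one in the nonparametric model. Section 2 gives a finite sample counterpart of the theorem.

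**Remark 1.** Every instance in $\mathcal I_\alpha$ satisfies the hypotheses of Theorem 1 of Hirshberg and Wager (2021). Take $\mathcal F$ to be the closed absolutely convex hull of $\{wg(x):g\in\mathcal G\}$ and fit $\hat m$ by least squares. The three Donsker conditions follow from the entropy bound and the preservation of the Donsker property under closed convex hulls (van der Vaart and Wellner, 1996, Section 2.10). Overlap gives equicontinuity. The AML estimator is therefore asymptotically linear at the instance in part (b). No procedure within the budget achieves even its rate there.

**Remark 2.** Least squares over $\mathcal G$ converges at rate $r_n=n^{-1/(2+\alpha)}$ after one call. The threshold in Theorem 1 is $nr_n^2$, the effective dimension of that regression. Thus debiasing needs about one refit per effective parameter, whereas for an absolutely convex class AML needs two calls in all.

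**Remark 3.** Our lower bounds concern procedures that must work for every class of a given size. They do not rule out a cheaper method that exploits the structure of a particular class. They count functions returned, and say nothing about how many calls can be run in parallel.

### 1.4 Comparison with Structure-Agnostic Bounds

Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024) show that the product rate $r\epsilon$ is optimal when we know only that the nuisance functions are near given estimates. In that model there is no class to optimize over.

The picture changes when the class is available. Hirshberg and Wager (2021) remove the product term for convex Donsker classes, and Kong (2025) gives conditions under which augmentation can be omitted. Gu, Yin, Cai and Fan (2026) treat general black-box classes by balancing the whole difference class. In the partially linear model, they obtain a sharp bound in which the stochastic error of the learner enters squared. Hu and Simchi-Levi (2026) characterize the minimax risk in that model with two classes. To our knowledge, none of these works bounds from below the number of optimizations required.

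Theorem 2 below connects the two kinds of result. It gives the product rate for bounded $T$, the squared rate for large $T$, and the exact order for every budget in between. The terms that do not involve $T$ are missing-data analogues of known bounds. Our contribution is the dependence on $T$.

### 1.5 Comparison with Boosting

Our upper bounds use a familiar procedure: find a badly balanced function and move the weights in its direction. This is the boosting argument of Trevisan, Tulsiani and Vadhan (2009) and Hébert-Johnson et al. (2018). Chernozhukov et al. (2020) use related oracle-based iterations to estimate Riesz representers.

Lower bounds on oracle calls are classical in convex optimization (Nemirovski and Yudin, 1983) and boosting (Freund, 1995; Alon et al., 2021). Hazan and Koren (2016) prove such bounds for online learning with an optimization oracle. Our problem differs in three ways. The oracle is exact and accepts any objective, so it cannot choose an unhelpful answer as a weak learner can. The estimator need only report a number, and does not have to produce balancing weights. And it observes outcomes generated by the very function that we need to hide from it.

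## 2 Estimation on a Budget

We first outline the lower bound. As in Robins and Ritov (1997) and Robins et al. (2009), we draw an irregular propensity score and regression function that are correlated. The additional task is to put the regression function in $\mathcal G$ while ensuring that the oracle does not return it.

**Step 1.** We draw $k+1$ random sign functions, called centers, with $k$ a large multiple of $T$. Each has correlation of order $\epsilon/\sqrt k$ with missingness, so together they perturb $1/e$ by at most $\epsilon$.

**Step 2.** The regression function is a noisy copy of the last center, multiplied by a random sign and scaled to size about $r$. Then $|\psi|$ is of order $r\epsilon/\sqrt k$. Unless this function is returned, it acts as an unmeasured confounder, and the sign of $\psi$ cannot be learned.

**Step 3.** We surround each other center with a cloud of $\exp(Cnr^2)$ noisy copies, which serve as decoys. By a reverse hypercontractive inequality, any property that the regression function is reasonably likely to have is shared by some member of a typical unvisited cloud. This includes fitting the outcomes.

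**Step 4.** An estimator visits at most $T$ clouds. Its answers also carry information about the other clouds, and hence about the regression function. A forward hypercontractive inequality controls this leakage for all possible sequences of answers at once.

Complete proofs are in the appendices.

### 2.1 Finite sample results

Let $\mathcal R(n,D,\epsilon,T)$ be the minimax value of $\mathbb E|\hat\psi-\psi|$ over estimators with budget $T$ in the following problem. The instance has $m\in\mathcal G$ and $\log|\mathcal G|\le D$. The estimator knows $D$ and $\epsilon$, and is given a pilot function $\omega:[0,1]\to[1,4]$ with $\|\omega-1/e\|_{L_2(P)}\le\epsilon$. The case $\epsilon=2$ corresponds to having no propensity model, since $\omega\equiv2$ always qualifies.

**Theorem 2.** *Let $n\ge2$, $1\le D\le n$, $0\le\epsilon\le2$ and $T\ge1$, and put $r=\sqrt{D/n}$. Then*
$$
\mathcal R(n,D,\epsilon,T)\ \asymp\ \frac1{\sqrt n}+r\,(r\wedge\epsilon)+\frac{r\epsilon}{\sqrt T}.
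$$
*The upper bound is attained using only least squares calls of size one. The lower bound allows calls of any size with any objective.*

The root-$n$ rate is therefore attainable exactly when $r(r\wedge\epsilon)=O(n^{-1/2})$ and $nr^2\epsilon^2=O(T)$. The second condition says that the budget must be at least of the order of the squared ratio of the doubly robust bias to the standard error. The theorem also shows that, in the worst case, other losses and joint optimization improve on repeated least squares by at most a constant factor.

### 2.2 An estimator that attains the bound

Split the sample in half. On the first half, let $\hat m$ minimize $\sum_iW_i\{Y_i-g(X_i)\}^2$ over $\mathcal G$. Let $P_n$ now average over the second half, and define
$$
\|f\|_n^2=P_nf^2,\qquad L_\gamma(f)=P_n[(1-\gamma_i)f(X_i)],\qquad \mathcal D=\{\theta(g-\hat m):g\in\mathcal G,\ \theta\in\Theta\},
$$
where $\Theta$ is $\{-1,1\}$ or $[-1,1]$. Choose $\lambda>0$ and a number of rounds $R$. Starting from $\gamma_i^1=W_i\omega(X_i)$, compute for $t=1,\dots,R$
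$$
f_t\in\operatorname*{argmax}_{f\in\mathcal D}\big\{L_{\gamma^t}(f)-\lambda\|f\|_n^2\big\},\qquad \gamma_i^{t+1}=\gamma_i^t+\lambda W_if_t(X_i).\tag{2}
$$
With $\bar\gamma=R^{-1}\sum_{t\le R}\gamma^t$, the estimate is
$$
\hat\psi=P_n\big[\hat m(X_i)+\bar\gamma_i\{Y_i-\hat m(X_i)\}\big].\tag{3}
$$
For fixed $\theta=\pm1$, the maximization in (2) is the least squares regression of $\hat m(X_i)+\theta(1-\gamma_i^t)/(2\lambda)$ on $X_i$. A round with $\Theta=\{-1,1\}$ thus takes two least squares calls. A round with $\Theta=[-1,1]$ takes one call, with $\theta$ maximized inside the objective.

### 2.3 Regression functions in the convex hull

Hirshberg and Wager (2021) implement their method for the absolutely convex hull of a dictionary, and allow $m$ to be anywhere in that hull. Let $\mathcal R_{\rm hull}(n,D,T)$ be the minimax value of $\mathbb E|\hat\psi-\psi|$ when $m$ is in the absolutely convex hull of $\mathcal G$, $\log|\mathcal G|\le D$, no pilot is given, and the estimator makes at most $T$ calls, each of size one.

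**Theorem 3.** *There is a universal constant $C$ such that, if $n\ge2$, $C\log n\le D\le n$ and $\sqrt{n/D}\le T\le n/D$, then*
$$
\mathcal R_{\rm hull}(n,D,T)\asymp T^{-1/2}.
$$

Greedy regression over the hull reaches the error $(D/n)^{1/4}$ after about $\sqrt{n/D}$ steps (see Barron et al., 2008). At that budget, no estimator of $\psi$ improves on the regression rate. Reaching the error $\sqrt{D/n}$ that results from balancing the whole dictionary takes of order $n/D$ calls. When $D\asymp\log n$, this is nearly one call per observation.

## Appendix A. Proof of Finite Sample Lower Bounds

The dependence on $T$ in all three lower bounds comes from the following result.

**Proposition 4.** *Let $T,J\ge1$ be integers. Let $H\le n/4$, $0<\tau\le1/8$ and $0<\rho\le1$, with $n\rho^2/J^2\le H$. Assume one of the following:*

*(i) $J=1$ and $H\ge10^4T$;*

*(ii) only calls of size one are allowed, and $H\ge100+4\log(JT)$.*

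*There is a prior on finitely many instances, sharing a finite covariate space, such that every estimator with budget $T$ satisfies*
$$
\Pr\left\{|\hat\psi-\psi|\ge\frac{\rho\tau}{10\sqrt{2500T+J}}\right\}\ge\frac13 .
$$
*In each instance, $\log|\mathcal G|\le123H$, every member of $\mathcal G$ is bounded by $\rho$, and $m$ is an average of $J$ members. Moreover $Y\in\{-1,1\}$, $P(W=1)=1/2$ and $|1/e-2|\le\tau$.*

### A.1 Construction

Set
$$
k=2500T,\qquad K=k+J,\qquad \beta=\exp(-H),\qquad M=\lceil\beta^{-121}\rceil .
$$
Either assumption implies $H\ge100$, $4k\le1/\beta$ and $2J\le1/\beta$. In particular, $2kM\le\beta^{-122}$.

Let $N$ be a large integer. We identify $\{\pm1,\dots,\pm N\}$ with $2N$ points of $[0,1]$, and let all members of the class vanish elsewhere. A vector $v\in\{-1,1\}^N$ is viewed as an odd function, so that $v(-x)=-v(x)$. A *noisy copy* of a sign vector $\phi$ is a vector of independent signs with means $\phi(x)/2$. We denote its law by $\kappa_\phi$.

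Draw independent uniform *centers* $\phi_1,\dots,\phi_K\in\{-1,1\}^N$. Given the centers, draw the following independently:

- for each $j\le k$, a *cloud* of $M$ noisy copies of $\phi_j$, whose members we call *decoys*;
- for each $j>k$, one noisy copy $u_j$ of $\phi_j$, which we call *hidden*.

The class $\mathcal G$ consists of $\pm\rho v$ for all decoys and hidden vectors $v$. Its size is at most $2kM+2J\le\beta^{-123}$. Members are labelled by their sign and their place in the construction. The oracle breaks ties by a fixed order on tuples of labels, in which tuples containing only decoys come first.

Draw an independent uniform sign $\zeta$, and put
$$
m=\frac{\zeta\rho}{J}\sum_{j>k}u_j,\qquad s(x)=\sin\Big(K^{-1/2}\sum_{j\le K}\phi_j(x)\Big).
$$
For $x\in\{\pm1,\dots,\pm N\}$, let
$$
P(X=x,W=1)=\frac1{4N},\qquad P(X=x,W=0)=\frac{1+\tau s(x)}{4N},
$$
and let $Y$ be a sign with mean $m(X)$. Since $s$ is odd, this is a probability distribution, $P(W=1)=1/2$, and $|X|$ is uniform on $\{1,\dots,N\}$. Also $1/e=2+\tau s$.

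Since $m$ is odd too,
$$
\psi=\frac{\tau}{2N}\sum_{x=1}^Ns(x)m(x).\tag{4}
$$
Under the prior, $\zeta\psi$ is thus an average of $N$ i.i.d. bounded variables with mean
$$
\frac{\rho\tau}4\sin(K^{-1/2})\cos^{K-1}(K^{-1/2})\ \ge\ \frac{\rho\tau}4\cdot\frac{0.9}{\sqrt K}\cdot\frac12\ >\ \frac{\rho\tau}{10\sqrt K}.
$$
We take $N$ so large that each of the following events has probability at least $0.99$:
$$
\mathcal E_1=\{|X_1|,\dots,|X_n|\text{ are distinct}\},\qquad \mathcal E_2=\{\zeta\psi\ge\rho\tau/(10\sqrt K)\}.
$$

### A.2 Reduction to the decoys

Consider the *decoy run* of the estimator. It uses the same data and seed, but the hidden vectors are removed from the class. Call its output $\hat\psi_0$.

**Lemma 5.** *Conditionally on $\zeta$, the seed, and any data in $\mathcal E_1$, the true run and the decoy run differ with probability at most $0.01$.*

*Proof of Proposition 4.* For $1\le x\le N$, let *column* $x$ be the list of values at $x$ of all centers, decoys and hidden vectors. Columns are independent under the prior. Within a column, the entries with $j\le k$ are independent of those with $j>k$.

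Up to a fixed constant, an observation has likelihood
$$
1+Y_im(X_i)\quad\text{if }W_i=1,\qquad\qquad 1+\tau s(X_i)\quad\text{if }W_i=0.\tag{5}
$$
This depends only on $\zeta$ and column $|X_i|$. On $\mathcal E_1$, each column carries at most one such factor. Integrating out the entries with $j>k$ turns each factor of the first kind into $1$, and factors of the second kind do not involve $\zeta$.

It follows that, given $\mathcal E_1$, the sign $\zeta$ is uniform and independent of the data and the decoys, and hence of $\hat\psi_0$. Therefore $\Pr(\mathcal E_1,\ \zeta\hat\psi_0\le0)\ge0.99/2$. Removing the event on which the runs differ and the complement of $\mathcal E_2$ leaves probability greater than $1/3$. On what remains, $|\hat\psi-\psi|\ge\rho\tau/(10\sqrt K)$. ∎

### A.3 Hiding the regression function

We use two inequalities for random sign vectors, which we prove at the end of this section. The first is a form of hypercontractivity (Bonami, 1970). The second is a form of reverse hypercontractivity (Borell, 1982; Mossel, Oleszkiewicz and Sen, 2013).

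**Lemma 6.** *Let $(V(x),\xi(x))$, $x\le N$, be independent pairs with $V(x)\in\{-1,1\}$ and $|\mathbb EV(x)|\le1/2$. Suppose that $k\ge2$ and*
$$
\big|\mathbb E[V(x)\mid\xi(x)]-\mathbb EV(x)\big|\le\frac1{2\sqrt k}.
$$
*If $\Pr(V\in A)\le\beta$, then $\Pr(V\in A\mid\xi)\le\beta^{1/4}$ except with probability at most $\beta^{k/4}$.*

**Lemma 7.** *Let $\phi$ be a vector of independent signs with means $\mu(x)\in[-1/2,1/2]$. Let $\nu$ be the law of independent signs with means $\mu(x)/2+b(x)$. For all $A,B\subseteq\{-1,1\}^N$,*
$$
\mathbb E[1_B(\phi)\,\kappa_\phi(A)]\ \ge\ \{\Pr(\phi\in B)\,\nu(A)\}^{48}\exp\Big(-24\sum_xb(x)^2\Big).
$$

*Proof of Lemma 5.* Throughout, we condition on $\zeta$, the seed and the data.

*The posterior.* By (5), the columns remain independent. They are of three kinds.

- An unsampled column has its prior law.
- In a column sampled with $W_i=1$, the entries with $j\le k$ have their prior law and are independent of the others. All hidden entries have the same mean $b(x)$, with $|b(x)|=\rho/J$.
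- In a column sampled with $W_i=0$, the centers have density $1\pm\tau s(x)$ relative to the uniform law, and so are exchangeable. Given the centers, the copies have their prior law.

Put $b(x)=0$ in columns of the first and third kinds. Then $\sum_xb(x)^2\le H$ and $|b(x)|\le1/2$.

In a column of the third kind, let $z=K^{-1/2}\sum_{l\ne j}\phi_l(x)$. The mean of $\phi_j(x)$ given all the other centers has absolute value
$$
\frac{\tau\,|\cos z|\sin(K^{-1/2})}{1\pm\tau\sin z\cos(K^{-1/2})}\le\frac{2\tau}{\sqrt K}\le\frac1{4\sqrt k}.
$$

For $S\subseteq[k]=\{1,\dots,k\}$, let $\mathcal A_S$ be generated by the centers and clouds indexed by $S$. Given $\mathcal A_S$, the columns are still independent, and we have the following.

- Each $\phi_j$ with $j\in[k]\setminus S$ has independent coordinates with means $\mu_S(x)$ that do not depend on $j$. They satisfy $|\mu_S(x)|\le1/(4\sqrt k)$ and vanish outside columns of the third kind.
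- Each hidden vector has the product law $\nu_S$ with means $\mu_S(x)/2+b(x)$.

Enlarging $S$ changes these means by at most $1/(2\sqrt k)$. So Lemma 6 applies, given $\mathcal A_S$, when $V$ is one of these vectors and $\xi$ consists of further centers and clouds with indices in $[k]$, other than those of $V$.

*The decoys meet every likely set.* Fix $S$ with $|S|\le k/2$, and an $\mathcal A_S$-measurable set $A$ with $\nu_S(A)\ge\beta$. We claim that
$$
\Pr(\text{no decoy lies in }A\mid\mathcal A_S)\le(k+1)\beta^{k/10}.\tag{6}
$$

Let $B=\{\phi:\kappa_\phi(A)<\beta^{120}\}$. For $j\in[k]\setminus S$, we have $\Pr(\phi_j\in B\mid\mathcal A_S)\le\beta$. Otherwise, the right side of Lemma 7 would be at least $\beta^{48+48+24}=\beta^{120}$, while its left side is smaller than that. If $\phi_j\notin B$, cloud $j$ misses $A$ with conditional probability at most $\exp(-M\beta^{120})\le\beta$.

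Reveal the centers and clouds in $[k]\setminus S$ in increasing order, and let $p_j=\Pr(\phi_j\in B\mid\mathcal A_{S\cup[j-1]})$. By Lemma 6, the probability that some $p_j$ exceeds $\beta^{1/4}$ is at most $k\beta^{k/4}$. Whenever $p_j\le\beta^{1/4}$, cloud $j$ misses $A$ with probability at most $\beta^{1/4}+\beta\le\beta^{1/5}$ given the past, because $H\ge100$. There are at least $k/2$ clouds to reveal. Hence they all miss $A$ with probability at most $k\beta^{k/4}+\beta^{k/10}$, which proves (6).

*A union bound over answers.* A *scenario* consists of a list of fewer than $T$ signed decoy labels and a set $U\subseteq[k]$ with $|U|<T$. Under (ii), we allow only $U=\emptyset$. The number of scenarios is at most
$$
(2kM)^T2^k\le\beta^{-122T}2^k\le\beta^{-k/20}2^k.
$$

Fix a scenario. Let $S$ contain $U$ and the indices of the clouds named in the list, so that $|S|\le2T\le k/2$. Feed the listed functions to the estimator as its successive answers, and let $\Lambda$ be its next call. If the list does not end between two calls, take $\Lambda=0$.

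For $v\in\{-1,1\}^N$, define $F(v)$ to be the maximum of $\Lambda$ over tuples whose entries are $\pm\rho v$ or are $\pm\rho$ times a decoy from a cloud in $U$. This function is $\mathcal A_S$-measurable. Let $y$ be the largest value of $F$ for which $\nu_S(F\ge y)\ge\beta$. Then $\nu_S(F>y)<\beta$.

Call the scenario *good* if
$$
F(v)\ge y\text{ for some decoy }v,\qquad\text{and}\qquad\nu_{[k]}(F>y)\le\beta^{1/4}.\tag{7}
$$
By (6) and Lemma 6, it fails to be good with probability at most $(k+2)\beta^{k/10}$. Thus all scenarios are good except with probability at most
$$
(k+2)\,2^k\beta^{k/20}\le\{4\exp(-5)\}^k<0.005.
$$

*Comparing the runs.* Now condition on $\mathcal A_{[k]}$, and suppose that all scenarios are good. The decoy run is then determined, and makes at most $T$ calls.

Suppose that the true run departs from it, and consider the first call at which this happens. By the tie-breaking rule, some tuple involving a hidden vector $u_j$ scores strictly higher than every tuple of decoys. Under either (i) or (ii), this tuple involves no other hidden vector.

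Form the scenario whose list contains the earlier answers and whose set $U$ indexes the clouds used by that tuple. In this scenario, $F(u_j)>F(v)$ for every decoy $v$. The first part of (7) gives $F(u_j)>y$.

For each call of the decoy run, each $U$ and each $j$, the second part of (7) bounds the conditional probability of this event by $\beta^{1/4}$. Summing gives at most $T2^k\beta^{1/4}\le T2^k\exp(-k)$ under (i), and at most $TJ\beta^{1/4}\le\exp(-25)$ under (ii). Both are below $0.005$. ∎

*Proof of Lemma 6.* First take $N=1$ and write $\mu=\mathbb EV$. A nonnegative $f$ with $\mathbb Ef(V)=1$ has the form $f(v)=1+c(v-\mu)$ with $|c|\le2$. Let $\Delta=\mathbb E[V\mid\xi]-\mu$. By Hoeffding's lemma,
$$
\|\mathbb E[f(V)\mid\xi]\|_k^2\le\{\mathbb E\exp(kc\Delta)\}^{2/k}\le\exp(c^2/4)\le1+\tfrac34c^2\le\|f(V)\|_2^2 .
$$
So conditional expectation is a positive contraction from $L_2$ to $L_k$.

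For general $N$, the operator is a tensor product of such contractions. As $k\ge2$, Minkowski's integral inequality, applied one coordinate at a time, shows that it is again a contraction. Taking $f=1_A$ gives $\mathbb E\Pr(V\in A\mid\xi)^k\le\beta^{k/2}$, and Markov's inequality finishes the proof. ∎

*Proof of Lemma 7.* We use a sequential coupling, following Marton (1986). We may assume that $\Pr(\phi\in B)$ and $\nu(A)$ are positive. Let $\pi=\prod_x\pi_x$ be the joint law of $\phi$ and a noisy copy of it. Each of the four atoms of $\pi_x$ has mass at least $1/16$. Let $Q$ be the law of $\phi$ given $\phi\in B$, and let $Q'=\nu(\cdot\mid A)$.

We build a coupling $\Gamma$ of $Q$ and $Q'$ one coordinate at a time. At coordinate $x$, let $Q_x$ and $Q'_x$ be their conditional laws given their respective pasts. Let $t_x$ be the total variation distance from $Q_x$ to the law of $\phi(x)$, and let $t'_x$ be that from $Q'_x$ to the corresponding marginal of $\nu$.

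Draw a pair from $\pi_x$, and alter each entry using a maximal coupling with its target law. This gives a coupling $\Gamma_x$ of $Q_x$ and $Q'_x$ with $\mathrm{TV}(\Gamma_x,\pi_x)\le t_x+t'_x+|b(x)|/2$. Hence
$$
\mathrm{KL}(\Gamma_x\|\pi_x)\le\chi^2(\Gamma_x\|\pi_x)\le32\,\mathrm{TV}(\Gamma_x,\pi_x)^2\le96\,(t_x^2+t_x'^2)+24\,b(x)^2 .
$$
Pinsker's inequality and the chain rule now give
$$
\mathrm{KL}(\Gamma\|\pi)\le48\log\frac1{\Pr(\phi\in B)}+48\log\frac1{\nu(A)}+24\sum_xb(x)^2 .
$$
Since $\Gamma$ is supported on $B\times A$, we have $\pi(B\times A)\ge\exp\{-\mathrm{KL}(\Gamma\|\pi)\}$. This is the claim. ∎

### A.4 Completing the lower bounds

*Proof of the lower bound in Theorem 2.* We take $\omega\equiv2$ and treat the three terms separately. The first two bounds hold even when $\mathcal G$ is known.

For the first term, let $e=1/2$, let $Y$ be a sign, and let $\mathcal G$ consist of the two constants $\pm1/(4\sqrt n)$. The two laws of the sample have total variation distance at most $1/2$. Le Cam's two-point bound gives $\mathcal R\gtrsim n^{-1/2}$.

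For the second term, we may assume $D\ge4$, since otherwise $r^2\lesssim n^{-1/2}$. Let $N$ be the largest power of two with $2N\le\exp(D)$, and let $v_1,\dots,v_N$ be the rows of a Hadamard matrix. Put $\rho=r/2$, $\tau=(r\wedge\epsilon)/2$ and $\mathcal G=\{\pm\rho v_l\}$. Define $P$ as in Section A.1, but with $s=v_l$ and $m=\zeta\rho v_l$. By (4), $\psi=\zeta\rho\tau/2$.

For each $\zeta$, mix the law of the sample over a uniform index $l$. By orthogonality, the $\chi^2$ divergence of this mixture from the law with $s=m=0$ is
$$
\frac{\{1+(\rho^2+\tau^2)/2\}^n-1}{N}\le4\exp(-3D/4)\le\frac14 .
$$
The two mixtures are therefore within total variation distance $1/2$, and $\mathcal R\gtrsim r(r\wedge\epsilon)$.

For the third term, assume $\epsilon>0$ and put $H=D/123$. If $H<10^4T$, then $r\epsilon/\sqrt T\lesssim n^{-1/2}$ and there is nothing more to prove. Otherwise, apply Proposition 4(i) with $\rho=\sqrt{H/n}$ and $\tau=\epsilon/16$. ∎

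*Proof of the lower bound in Theorem 3.* Take $H=D/123$, $\rho=1$, $\tau=1/8$ and $J=\lceil\sqrt{n/H}\rceil$. Then $J\le13T$ and $T\le n$. So assumption (ii) of Proposition 4 holds when $C$ is large enough, and the proposition gives $\mathcal R_{\rm hull}\gtrsim T^{-1/2}$. ∎

## Appendix B. Proof of Finite Sample Upper Bounds

Write $\gamma_i^\star=W_i/e(X_i)$. The error of the estimator (3) is
$$
\hat\psi-\psi=(P_n-P)m+P_n\big[\bar\gamma_i\{Y_i-m(X_i)\}\big]+L_{\bar\gamma}(\hat m-m).\tag{8}
$$
The weights vanish when $W_i=0$ and do not depend on the outcomes that they multiply. The middle term therefore has conditional mean zero and conditional variance $\lesssim\|\bar\gamma\|_n^2/n$. We control the weights and the last term with two lemmas.

**Lemma 8.** *Suppose that $0\in\mathcal D$. Let $d=\|\gamma^1-\gamma^\star\|_n^2$ and $\eta=\sup_{f\in\mathcal D}\{L_{\gamma^\star}(f)-\lambda\|f\|_n^2/2\}$. Then the iteration (2) satisfies*
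$$
\|\bar\gamma-\gamma^\star\|_n^2\le d+2\lambda R\eta,\qquad |L_{\bar\gamma}(f)|\le\eta+\frac{d}{2\lambda R}+\lambda\|f\|_n^2\quad\text{for all }f\in\mathcal D.
$$

*Proof.* Let $I_t\ge0$ be the maximum in (2), and let $d_t=\|\gamma^t-\gamma^\star\|_n^2$. Both weight vectors vanish where $W_i=0$, so
$$
d_{t+1}\le d_t-2\lambda\{L_{\gamma^t}(f_t)-L_{\gamma^\star}(f_t)\}+\lambda^2\|f_t\|_n^2\le d_t-2\lambda(I_t-\eta).
$$
Thus $d_t\le d+2\lambda R\eta$ for $t\le R$, and the first claim follows by convexity. Summing over $t$ gives $R^{-1}\sum_tI_t\le\eta+d/(2\lambda R)$. As $\mathcal D$ is symmetric, $|L_{\gamma^t}(f)|\le I_t+\lambda\|f\|_n^2$. Averaging this over $t$ gives the second claim. ∎

**Lemma 9.** *Let $\mathcal H$ be a finite set of functions of one observation, each satisfying $|h|\le c$ and $Ph^2\le-cPh$. For an average $P_n$ of $n'$ observations, $\mathbb E\max_{h\in\mathcal H}P_nh\le c\log|\mathcal H|/n'$.*

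*Proof.* Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, we have $P\exp(h/c)\le1$. Hence $\mathbb E\exp(n'\max_hP_nh/c)\le|\mathcal H|$. Apply Jensen's inequality. ∎

*Proof of the upper bound in Theorem 2.* For $f\in\mathcal G-m$, let
$$
h=2W(Y-m)f-Wf^2+\tfrac12P(Wf^2).
$$
These functions are uniformly bounded, with $Ph=-P(Wf^2)/2$ and $Ph^2\lesssim P(Wf^2)$. At $f=\hat m-m$, the average of $h$ over the first half is at least $P(Wf^2)/2$, by the definition of least squares. Lemma 9 and overlap give $\mathbb E\|\hat m-m\|_{L_2(P)}^2\lesssim r^2$.

If $\epsilon\le r$ or $T\le2$, skip the iteration and use $\bar\gamma=\gamma^1$. Given $\hat m$, the last term of (8) has variance $\lesssim1/n$ and mean at most $\epsilon\|\hat m-m\|_{L_2(P)}$ in absolute value. The risk is $\lesssim n^{-1/2}+r\epsilon$, which is the required bound in these cases.

Otherwise, take $\Theta=\{-1,1\}$ and
$$
R=\lfloor(T-1)/2\rfloor\wedge\lfloor\epsilon^2/r^2\rfloor,\qquad\lambda=\frac{\epsilon}{r\sqrt R}\ge1 .
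$$
This uses $2R+1\le T$ least squares calls. Given $\hat m$, apply Lemma 9 to $h=(1-W/e)f-f^2/2$ for $f\in\mathcal D$. Here $Ph=-Pf^2/2$ and $|h|\le4|f|$. Since $\lambda\ge1$, we get $\mathbb E\eta\lesssim r^2$. Also $\mathbb Ed\le\epsilon^2$. Lemma 8 yields
$$
\mathbb E\|\bar\gamma-\gamma^\star\|_n^2\lesssim\epsilon^2+\epsilon r\sqrt R\lesssim1,\qquad\mathbb E|L_{\bar\gamma}(\hat m-m)|\lesssim r^2+\frac{r\epsilon}{\sqrt R}\lesssim r^2+\frac{r\epsilon}{\sqrt T}.
$$
Substituting into (8) completes the proof. ∎

*Proof of the upper bound in Theorem 3.* Run (2) on the whole sample, with $\hat m=0$, $\omega\equiv2$, $\Theta=[-1,1]$, $R=T$ and $\lambda=T^{-1/2}$. Then $d\le4$. By Hoeffding's inequality,
$$
\mathbb E\eta\le\mathbb E\max_{g\in\mathcal G}|L_{\gamma^\star}(g)|\lesssim\sqrt{D/n}\le T^{-1/2}.
$$
Lemma 8 gives $\mathbb E\|\bar\gamma\|_n^2\lesssim1$ and $|L_{\bar\gamma}(g)|\le\eta+3T^{-1/2}$ for every $g\in\mathcal G$. The latter bound extends to the absolutely convex hull, which contains $m$. As $T\le n$, the claim follows from (8). ∎

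## Appendix C. Asymptotics

### C.1 Efficiency above the threshold

*Proof of Theorem 1(a).* Put $r_n=n^{-1/(2+\alpha)}$. We use two standard facts.

- For bounded outcomes and a bounded class containing $m$, with bracketing entropy $O(t^{-\alpha})$ and $\alpha<2$, least squares satisfies $P\{W(\hat m-m)^2\}=O_P(r_n^2)$ (van der Vaart and Wellner, 1996, Section 3.4). By overlap and sample splitting, $\|\hat m-m\|_n=O_P(r_n)$.
- The histogram regression $\hat e$ of $W$ on $X$ with $\lceil\sqrt n\rceil$ equal bins is $L_2(P)$-consistent for every $P$ (Györfi et al., 2002, Theorem 4.2).

Fit $\hat e$ on the first half and set $\omega=1/\max(\hat e,1/4)$. This uses no calls, and gives $d=o_P(1)$ in Lemma 8.

Take $\Theta=[-1,1]$, $R=\lfloor cnr_n^2\rfloor$ and $\lambda=\sqrt n/R$. Here $c>0$ is small enough that $2(R+1)\le T_n$ for large $n$. Then $\lambda\to\infty$ and $\lambda r_n^2=O(n^{-1/2})$.

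We first show that $\eta=o_P(n^{-1/2})$. The set $\mathcal D$ lies in the fixed class $\{\theta(g-g'):|\theta|\le1,\ g,g'\in\mathcal G\}$, which is bounded and has a finite bracketing entropy integral. Over this class, the mean-zero functions $(1-W/e)f$ are Donsker and the functions $f^2$ are Glivenko–Cantelli. So for each $\delta>0$, with probability tending to one, $L_{\gamma^\star}(f)-\|f\|_n^2/2$ is negative whenever $\|f\|_{L_2(P)}>\delta$. Asymptotic equicontinuity controls the remaining $f$, and letting $\delta\to0$ gives the claim.

Lemma 8 now gives $\|\bar\gamma-\gamma^\star\|_n^2\le d+2\sqrt n\,\eta=o_P(1)$. By the conditional Chebyshev inequality, replacing $\bar\gamma$ with $\gamma^\star$ in the middle term of (8) changes it by $o_P(n^{-1/2})$.

For fixed $\theta\in(0,1]$, apply Lemma 8 to $\theta(m-\hat m)$:
$$
\sqrt n\,|L_{\bar\gamma}(\hat m-m)|\le\frac{\sqrt n\,\eta+d/2}{\theta}+\theta\sqrt n\,\lambda\|\hat m-m\|_n^2=o_P(1)+\theta\,O_P(1).
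$$
The $O_P(1)$ factor does not depend on $\theta$, so the left side is $o_P(1)$. This proves (1) for the average over the second half. Exchange the halves, and average the two estimates in proportion to their sample sizes. The total budget is $2(R+1)$. ∎

### C.2 A fixed instance below the threshold

*Proof of Theorem 1(b).* Choose sample sizes $n_1<n_2<\cdots$, and put
$$
\rho_\ell=n_\ell^{-1/(2+\alpha)},\qquad H_\ell=n_\ell\rho_\ell^2=\rho_\ell^{-\alpha},\qquad\tau_\ell=2^{-\ell-2}.
$$
By hypothesis, we can arrange that $\rho_1\le1/2$, $\rho_{\ell+1}\le\rho_\ell/2$ and $H_\ell\ge10^4\,8^\ell\,T_{n_\ell}$. For each level $\ell$, independently draw an instance $(\mathcal G_\ell,P_\ell)$ from the prior of Proposition 4(i) with these parameters. Write $m_\ell$, $e_\ell$ and $\psi_\ell$ for its regression function, propensity score and target.

*Combining the levels.* Let $X=(X^{(1)},X^{(2)},\dots)$ take values in the product of the finite covariate spaces. We identify this product with a Cantor subset of $[0,1]$, outside which members of the class vanish.

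Let $W$ be a fair coin. Given $W$, let the coordinates $X^{(\ell)}$ be independent, with their conditional laws under $P_\ell$. Let $Y$ be a sign with mean $m(X)$, where
$$
m(x)=\frac12\sum_\ell m_\ell(x^{(\ell)}),\qquad\mathcal G=\Big\{\frac12\sum_\ell g_\ell(x^{(\ell)}):g_\ell\in\mathcal G_\ell\Big\}.
$$
Then $m\in\mathcal G$ and $\psi=\frac12\sum_\ell\psi_\ell$. Overlap holds because
$$
1/e=1+\prod_\ell(1/e_\ell-1)\le1+\exp(1/4)<4.
$$
The class is compact, as a continuous image of a product of finite sets. Dropping the levels with $\rho_\ell\le t$ changes a member by at most $t$, so
$$
\log N(\mathcal G,t)\le123\sum_{\rho_\ell>t}\rho_\ell^{-\alpha}=O(t^{-\alpha}).
$$
The oracle breaks ties lexicographically: first by the order at level 1, then by the order at level 2, and so on. Compactness makes this well defined. Every combined instance therefore belongs to $\mathcal I_\alpha$.

*Reduction to one level.* Fix $\ell$, and condition on the instances at all other levels. We can simulate the combined problem from the level-$\ell$ problem with the same budget.

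To simulate an observation, draw the other coordinates given $W$. If $W=1$, keep the level-$\ell$ outcome with probability $1/2$. Otherwise replace it with a sign of mean $\sum_{l\ne\ell}m_l(X^{(l)})$.

To simulate a call $\Lambda$, consider the finitely many tuples of level-$\ell$ sign vectors scaled by $\rho_\ell$. For each, find its best completion from the other levels, breaking ties lexicographically. Rank the tuples by the resulting value of $\Lambda$, and then by the lexicographic position of the completion's levels below $\ell$. A ranking of a finite set can be represented by a continuous objective. One level-$\ell$ call of the same size with this objective, followed by completion, reproduces the answer of the combined oracle.

Hence $2\hat\psi-\sum_{l\ne\ell}\psi_l$ is an estimator of $\psi_\ell$ with budget $T_{n_\ell}$. By Proposition 4, with probability at least $1/3$,
$$
\sqrt{n_\ell}\,|\hat\psi-\psi|\ \ge\ \frac{\tau_\ell\sqrt{H_\ell}}{20\sqrt{2501\,T_{n_\ell}}}\ \ge\ \frac{2^{\ell/2}}{50}.
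$$

Let $q_\ell$ be the probability, given the combined instance, that $\sqrt{n_\ell}\,|\hat\psi-\psi|\ge2^{\ell/2}/50$ at sample size $n_\ell$. We have shown that $\mathbb Eq_\ell\ge1/3$ for every $\ell$. Since $q_\ell\le1$, Fatou's lemma gives $\mathbb E\limsup_\ell q_\ell\ge1/3$. Some instance therefore has $\limsup_\ell q_\ell\ge1/3$, and at that instance $\sqrt n(\hat\psi-\psi)$ is not bounded in probability. ∎
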